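# Optimized Query Forgery, One Category at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Rebollo-Monedero and Forné on optimal query forgery, under their hypotheses of a finite alphabet and strictly positive user and population distributions. The proof covers the order of the redundancy thresholds, the optimal strategy and the minimum Kullback-Leibler privacy risk, including ties and endpoints. After a constant is subtracted, the risk is a sum of one-variable terms, and the optimal strategy minimizes each of them separately. The only analytic fact required is the sign of one derivative.**

***Index Terms*—Kullback-Leibler divergence, privacy risk, private information retrieval, query forgery, water filling.**

## I. INTRODUCTION

The search logs published by AOL in 2006 showed how much a list of queries can reveal about its author. A user who distrusts the provider can dilute that list with forged queries, but each of them costs traffic. Rebollo-Monedero and Forné [1] asked how a given budget of forged queries should be spent so that the user's profile comes as close as possible to the population's, in Kullback-Leibler (KL) divergence. Their main result [1, Theorem 4] answers this question in closed form, and its proof is the subject of this paper.

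### A. State of the Art in Divergence Minimization under Bounds

The original proof starts with a general resource allocation lemma. Compactness and strict convexity give a unique minimizer, and the Karush-Kuhn-Tucker (KKT) conditions are then solved by cases. To apply the lemma, the authors invert the marginal costs, compute the multiplier, and identify the intervals of validity by uniqueness and continuity. The extension to forgery with suppression [2] also rests on a KKT lemma. Resource allocation problems of this kind are surveyed in [3].

The same minimization occurs in online learning, as KL projection onto a simplex with lower bounds. Herbster and Warmuth [4] treat equal bounds. Robinson and Herbster [5, §3.1] treat unequal ones, and show that the projection is the componentwise maximum of the bounds and a multiple of the reference distribution. They locate the active bounds algorithmically. A recent treatment of the counterpart with upper bounds is [6, Lemma B.1].

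Clipped likelihood ratios go back at least to Huber's robust tests [7]. Clipping is also known to minimize whole families of divergences at once, over density bands [8] and, by relative majorization, over total-variation balls [9].

Finally, there are two classical ways to certify a proposed minimizer. One is the Pythagorean identity of information geometry [10], combined with the nonnegativity of divergence. The other is Everett's observation [11] that a minimizer of the Lagrangian is optimal if it meets the relaxed constraint exactly.

### B. Contribution and Organization

We prove all of [1, Theorem 4] without an auxiliary lemma or any cited result. One subtraction shows that, between consecutive thresholds, the claimed solution is a componentwise maximum. One derivative shows that this maximum is optimal in each category separately.

The contribution is this short route, and its ingredients have precedents. The maximum formula appears in [5] and, in parametric form, in [1]. The separation into categories is an instance of Everett's principle. The cancellation behind (5) below is noted in [1] as a way to order the thresholds; here it also determines where each piece of the solution is valid.

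Section II recalls the problem. Section III proves the theorem and compares the proof with the alternatives. Section IV works through an example, and Section V concludes.

## II. FORMAL PROBLEM STATEMENT

Let $p$ and $q$ be the query distributions of the population and of the user on $\{1,\dots,n\}$. As in [1], all $p_j$ and $q_j$ are positive, and the categories are numbered so that the ratios $t_j=q_j/p_j$ satisfy

$$t_1\le\dots\le t_n. \tag{1}$$

A fraction $\rho\in[0,1]$ of the submitted queries, called the *redundancy*, is forged according to a distribution $r$. The provider sees the *apparent distribution* $s=(1-\rho)q+\rho r$. The *privacy-redundancy function* is

$$\mathcal R(\rho)=\min_r \mathrm D\big((1-\rho)q+\rho r\,\|\,p\big),$$

where $\mathrm D(s\|p)=\sum_j s_j\ln(s_j/p_j)$ and $0\ln0=0$.

As $r$ varies, $s$ ranges over exactly the vectors with

$$s_j\ge(1-\rho)q_j\ \text{ for all } j,\qquad \sum_j s_j=1, \tag{2}$$

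which we call *feasible*. For $\rho>0$, such a vector determines $r=(s-(1-\rho)q)/\rho$. For $\rho=0$, the only feasible vector is $q$, and $r$ plays no role.

## III. OPTIMAL QUERY FORGERY

### A. Closed-Form Solution

Write $P_i=p_1+\dots+p_i$ and $Q_i=q_1+\dots+q_i$. The thresholds of [1] are $\rho_{n+1}=1$ and

$$\rho_i=1-\frac{p_i}{P_iq_i+p_i(1-Q_i)}=1-\frac1{P_it_i+1-Q_i},\qquad i=1,\dots,n. \tag{3}$$

In particular, $\rho_1=0$, and $\rho_i<1$ for $i\le n$.

**Theorem 1** (Rebollo-Monedero and Forné). *Let $p$ and $q$ be strictly positive distributions satisfying (1).*

*(i) For $1\le i<n$, we have $\rho_i\le\rho_{i+1}$, and equality holds exactly when $t_i=t_{i+1}$.*

*(ii) Let $1\le i\le n$ and $\rho\in[\rho_i,\rho_{i+1}]$. The unique optimal apparent distribution is*

$$s_j^*=\begin{cases}c\,p_j,& j\le i,\\ (1-\rho)q_j,& j>i,\end{cases}\qquad\text{where}\quad c=\frac{(1-\rho)Q_i+\rho}{P_i}>0. \tag{4}$$

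*Thus the equations $(1-\rho)q_j+\rho r_j^*=c\,p_j$ for $j\le i$ and $r_j^*=0$ for $j>i$ give an optimal forgery distribution, which is unique if $\rho>0$.*

*(iii) For the same $i$ and $\rho$,*

$$\mathcal R(\rho)=\mathrm D\big((1-\rho)\tilde q+\rho\tilde r\,\|\,\tilde p\big),$$

*where $\tilde p=(P_i,p_{i+1},\dots,p_n)$, $\tilde q=(Q_i,q_{i+1},\dots,q_n)$ and $\tilde r=(1,0,\dots,0)$.*

*Proof:* (i) Since $p_{i+1}t_{i+1}$ cancels $q_{i+1}$, definition (3) gives

$$\frac1{1-\rho_k}=P_it_k+1-Q_i \tag{5}$$

both for $k=i$ and, if $i<n$, for $k=i+1$. The right-hand side is positive and strictly increasing in $t_k$, so the claim follows from (1).

(ii) The definition of $c$ says that $1=P_ic+(1-\rho)(1-Q_i)$, that is, $s^*$ sums to one. Subtracting $1-\rho$ times (5) from this equation leaves

$$\frac{\rho-\rho_k}{1-\rho_k}=P_i\big(c-(1-\rho)t_k\big). \tag{6}$$

Hence $c\ge(1-\rho)t_i$ and, if $i<n$, $c\le(1-\rho)t_{i+1}$. By (1),

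$$s_j^*=\max\{c\,p_j,\ (1-\rho)q_j\}\quad\text{for all } j. \tag{7}$$

In particular, $s^*$ is feasible. Every feasible $s$ sums to one, so

$$\mathrm D(s\|p)=1+\ln c+\sum_j\Big(s_j\ln\frac{s_j}{c\,p_j}-s_j\Big). \tag{8}$$

The $j$th summand has derivative $\ln\big(s_j/(c\,p_j)\big)$, so it strictly decreases on $[0,c\,p_j]$ and strictly increases on $[c\,p_j,\infty)$. Its unique minimizer on the half-line $s_j\ge(1-\rho)q_j$ is therefore (7). Consequently, $s^*$ is the unique feasible minimizer of the sum.

(iii) Substituting (4),

$$\mathrm D(s^*\|p)=cP_i\ln\frac{cP_i}{P_i}+\sum_{j>i}(1-\rho)q_j\ln\frac{(1-\rho)q_j}{p_j}.$$

This is the stated divergence, because $cP_i=(1-\rho)Q_i+\rho$. ∎

The proof has a direct interpretation. By (8), each category aims at the target $c\,p_j$. Forgery can add queries but cannot remove them, so a category below its target is raised to it, and a category above its target is left alone.

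### B. Comparison with Other Proofs

Relative to [1], the proof drops the resource allocation lemma, and with it compactness, strict convexity, the KKT conditions and the inversion of derivatives. Existence, optimality and uniqueness all come from (8). Identity (6) replaces the argument that the intervals of validity are contiguous and extend to their endpoints by continuity. Ties, $\rho=0$ and $\rho=1$ need no separate optimality argument.

The shortest alternative known to us is the Pythagorean verification in the manner of [10]. It also needs (7), and continues with the identity

$$\mathrm D(s\|p)-\mathrm D(s^*\|p)=\mathrm D(s\|s^*)+\sum_j(s_j-s_j^*)\ln\frac{s_j^*}{c\,p_j}.$$

One then checks the sign of the last summand separately for $j\le i$ and $j>i$, and applies Gibbs' inequality $\mathrm D(s\|s^*)\ge0$ with its equality case. A tangent-line argument has the same cross term and the same two cases. The argument from (8) has no cross term and does not invoke Gibbs' inequality.

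In fact, at $\rho=1$ the theorem *is* Gibbs' inequality for positive $p$, equality case included, so any proof must establish or cite at least that much. With $c=1$ and zero lower bounds, (8) and the sentences after it are a standard one-variable proof of that inequality. The general optimality argument takes no more steps than this special case.

### C. Other Measures of Privacy Risk

We used only that each summand falls until its target and rises afterwards. The same argument therefore gives the independence of the divergence that is familiar from neighboring problems [8], [9].

**Proposition 2.** *In the setting of Theorem 1(ii), suppose that $\rho<1$, and let $f:(0,\infty)\to\mathbb R$ be convex. Then $s^*$ minimizes $\sum_jp_jf(s_j/p_j)$ over all feasible $s$.*

*Proof:* Feasible vectors are positive because $\rho<1$. Let $m$ be the slope of a supporting line of $f$ at $c$. The convex function $g(x)=f(x)-mx$ is minimal at $c$, so it is nonincreasing up to $c$ and nondecreasing afterwards. The objective equals $m+\sum_jp_jg(s_j/p_j)$, and (7) minimizes each summand subject to $s_j\ge(1-\rho)q_j$. ∎

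The choice $f=-\ln$ gives the reversed criterion $\mathrm D(p\|s)$, which [1] mentions as an alternative.

## IV. A SIMPLE, CONCEPTUAL EXAMPLE

Take $p=(5/12,1/3,1/4)$ and $q=(1/6,1/3,1/2)$, as in [1, §V-B]. The ratios are $2/5$, $1$ and $2$, and the thresholds are $0$, $1/5$ and $1/2$. For $\rho=3/8$ we have $i=2$ and $c=11/12$. The targets and the lower bounds are

$$c\,p=\tfrac1{144}(55,44,33),\qquad (1-\rho)q=\tfrac1{144}(15,30,45).$$

The first two categories can reach their targets, while the third already exceeds its own. Taking the larger entry in each position gives

$$s^*=\tfrac1{144}(55,44,45),\qquad r^*=\tfrac1{27}(20,7,0),$$

and $\mathcal R(3/8)=\frac{11}{16}\ln\frac{11}{12}+\frac5{16}\ln\frac54\approx0.0099$.

## V. CONCLUDING REMARKS

In the query forgery problem, the categories interact only through the requirement that their probabilities sum to one. Rescaling the population's distribution changes the risk by a constant, and at the scale $c$ the best choices for the individual categories meet that requirement on their own. The thresholds are the redundancies at which one more target reaches its lower bound. For strictly positive distributions on a finite alphabet, these two observations yield the entire closed-form solution of [1].
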